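# Dimension-Free Equivalence of Variational and Profile Location Corrections in Bayesian Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamil and Rue (2026) proved that two corrections to the posterior mode, a variational Bayes shift and the mean of a volume-corrected Laplace profile, agree to $O(n^{-2})$ when the number of parameters $m$ is fixed. We prove the same rate with a constant independent of $m$, for $m$ as large as $e^{cn}$, when the interactions between parameters are summable. Both corrections are then within $O(n^{-2})$ of the exact posterior mean in every coordinate, and we also bound the total variation error of each profile. Log-concavity is not required. We verify all conditions for uniformly identified, locally structured structural equation models with bounded parameters, including latent panel models with equality constraints across waves. Examples show that the rate and the exponential range are optimal, and that operator-norm bounds cannot replace summability.

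## 1 Introduction

Suppose that $y_1,\dots,y_n\in\mathbb R^p$ are independent responses from a normal-theory structural equation model (SEM). Once the latent variables are integrated out, each response is Gaussian with moments
$$
\mu=\nu+\Lambda(I-B)^{-1}\alpha,\qquad \Sigma=\Lambda(I-B)^{-1}\Psi(I-B)^{-\top}\Lambda^\top+\Theta. \tag{1}
$$
The arrays on the right depend on a working parameter $\vartheta\in\mathbb R^m$, with log-posterior $\ell$ and posterior mode $\vartheta^*$.

Jamil and Rue (2026) adjust the mode in two ways. They shift the Laplace Gaussian by a variational Bayes (VB) vector $\hat\delta$, following van Niekerk and Rue (2024). They also approximate each marginal by a tilted one-dimensional profile of $\ell$, in the manner of Rue et al. (2009). Their main theoretical result is that the mean $\bar\vartheta_j$ of the $j$th profile satisfies
$$
\bar\vartheta_j=\vartheta_j^*+\hat\delta_j+O(n^{-2})\qquad(n\to\infty,\ m\text{ fixed}). \tag{2}
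$$
Their simulations remain accurate at $m=156$ and $n=75$, a regime about which (2) says nothing.

General Laplace theory does not reach this regime either. Tang and Reid (2021) treat marginal approximations for $m=O(n^a)$ with $a<1/2$. Katsevich and Rigollet (2024) bound the error of the Gaussian variational mean by $O(m^3/n^2)$ when $m^2\ll n$. Katsevich and Katsevich (2026) obtain expansions with remainder $O(m^{L+1}/n^L)$ for every $L$, which approach the threshold $m\asymp n$. Beyond that threshold the posterior need not concentrate in a small Euclidean ball.

This article shows that, for locally structured SEMs,
$$
\max_{j\le m}\,\bigl|\bar\vartheta_j-\vartheta_j^*-\hat\delta_j\bigr|\le Cn^{-2}
$$
for model sizes up to $e^{cn}$, and that both corrections recover the exact posterior mean to the same order. Theorem 3.1 is a non-asymptotic, dimension-free form of (2), with tail conditions stated in the supremum norm. Theorem 3.2 derives those conditions from identification of the model, and Theorem 3.3 applies the result to (1).

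Some structural restriction is unavoidable, because the two corrections differ by at least order $m^2/n^2$ already in linear regression. Ours requires, roughly, that the total interaction of a parameter with all the others be comparable to its own information.

Section 2 defines the corrections, and Section 3 states the theorems. Section 4 treats a panel model and establishes sharpness. Sections 5 and 6 discuss and summarise the results. All proofs are in the appendices.

## 2 Preliminaries

Write $Q(r)=\{x:\|x\|_\infty\le r\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The positive constants $C$ and $c$ may change from line to line, but never depend on $m$ or $n$.

### 2.1 The Two Location Corrections

Let $H=-\nabla^2\ell(\vartheta^*)\succ0$, $\Omega=H^{-1}$ and $\sigma_j^2=\Omega_{jj}$. The VB shift $\hat\delta$ maximises
$$
\delta\mapsto \operatorname E\,\ell(\vartheta^*+\delta+Z),\qquad Z\sim \mathrm N_m(0,\Omega). \tag{3}
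$$
With $v_j=\Omega_{\cdot j}/\sigma_j$, the volume-corrected log profile is
$$
h_j(t)=\ell(\vartheta^*+tv_j)+t\gamma_j',\qquad \gamma_j'=-\tfrac12\,\tfrac{d}{dt}\log|H_{-j}(t)|\Big|_{t=0}.
$$
Here $H(t)=-\nabla^2\ell(\vartheta^*+tv_j)$, and $H_{-j}$ omits row and column $j$.

Let $q_j(s)\propto\exp h_j(s/\sigma_j)$ be the profile density of $s=\vartheta_j-\vartheta_j^*$ on a scan range $|s|\le L_j$, where $L_j\in[1,\infty]$. The profile mean is $\bar\vartheta_j=\vartheta_j^*+\int s\,q_j(s)\,ds$. Result (2) concerns $L_j=\infty$. We write $\pi_j$ for the exact posterior density of $\vartheta_j-\vartheta_j^*$.

### 2.2 The Preconditioned Gradient

Define
$$
V(x)=-\Omega\nabla\ell(\vartheta^*+x)=x+R(x),\qquad T_{jab}=\partial_a\partial_bV_j(0).
$$
Both $R$ and its Jacobian vanish at zero. The classical mode-to-mean displacement (Lindley, 1980; Tierney & Kadane, 1986) is
$$
\Delta_j=-\tfrac12\sum_{a,b}T_{jab}\Omega_{ab}.
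$$

For fixed $j$, put $k=\Omega_{\cdot j}/\Omega_{jj}$ and $\Gamma=\Omega-\sigma_j^2kk^\top$. The matrix $\Gamma$ is $H_{-j}^{-1}$ bordered by a zero $j$th row and column, and $H'(0)_{ab}=T_{jab}/\sigma_j$. Jacobi's formula gives $\gamma_j'=-\frac12\operatorname{tr}\{H'(0)\Gamma\}$, as in Jamil and Rue (2026). Consequently,
$$
-\sigma_j^2(\log q_j)'(s)=W(s):=s+R_j(sk)+\beta,\qquad \beta=\tfrac12\sum_{a,b}T_{jab}\Gamma_{ab}. \tag{4}
$$

## 3 Posterior Approximation in Growing Dimension

### 3.1 Equivalence Under Summable Interactions

Fix $M\ge1$, and set $r=1/(4M^3)$ and $c_0=r^2/(64M)$. There are two local conditions.

- **(L1)** $\Omega_{jj}\le M/n$ and $|\Omega_{aj}|\le M\Omega_{jj}$ for all $a,j$.
- **(L2)** $\ell$ is $C^5$ on $\vartheta^*+Q(1/M)$, and for every $j$ and $l=2,3,4$,
$$\sum_{a_1,\dots,a_l}\ \sup_{Q(1/M)}|\partial_{a_1}\cdots\partial_{a_l}V_j|\le M.$$

The profile, the variational Gaussian and the posterior each have a tail condition.

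- **(T1)** Every $q_j$ is proper, and $\int_{|s|>r}(1+|s|)\,q_j(s)\,ds\le Mn^{-2}$.
- **(T2)** $m\le e^{c_0n}$, $\hat\delta\in Q(r/2)$, and $\operatorname E\{\ell(\vartheta^*+\hat\delta+Z)-\ell(\vartheta^*)\}^2\le Me^{2c_0n}$.
- **(T3)** Under the posterior, $X=\vartheta-\vartheta^*$ satisfies $\operatorname E[(1+|X_j|)\mathbf 1\{X\notin Q(r)\}]\le Mn^{-2}$ for every $j$.

**Theorem 3.1 (Dimension-Free Equivalence of Location Corrections).** *Assume (L1), (L2), (T1) and (T2). There is a constant $C$, depending only on $M$, such that for every $j$,*
$$
|\hat\delta_j-\Delta_j|\le Cn^{-2},\qquad |\bar\vartheta_j-\vartheta_j^*-\hat\delta_j|\le Cn^{-2}. \tag{5}
$$
*If (T3) also holds, then*
$$
|\operatorname E(\vartheta_j\mid y)-\vartheta_j^*-\hat\delta_j|\le Cn^{-2},\qquad d_{\mathrm{TV}}(\pi_j,q_j)\le C\Bigl(\frac1n+\frac1{n^2\sigma_j}\Bigr). \tag{6}
$$

For fixed $m$, (L1) and (L2) follow from the assumptions behind (2), namely that the derivatives of $\ell$ are $O(n)$ and that $\Omega=O(n^{-1})$. Conditions (T1)–(T3) make explicit the tail and integrability requirements invoked there. Only an upper bound on $\sigma_j$ is imposed, so some parameters may be much better determined than others.

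### 3.2 From Identification to Tail Control

When $m\gg n$, the tail conditions are the main difficulty. A typical posterior draw lies at Euclidean distance of order $\sqrt{m/n}$ from the mode, so a Euclidean bound cannot exclude a few badly displaced coordinates. The objective (3) may also have many local maxima.

Consider natural parameters $\theta_i=\kappa(\vartheta_i)$. The link $\kappa:\mathbb R\to(-1,1)$ is a $C^5$ bijection with $\kappa'>0$ and bounded derivatives of orders one to five. Up to a constant, let
$$
\ell(\vartheta)=-nG(\theta)-\sum_{i=1}^m\psi_i(\vartheta_i),\qquad G\in C^5([-1,1]^m),\quad \psi_i\in C^5(\mathbb R). \tag{7}
$$
Weights $\omega_i\ge1$ record the relative information about each parameter. Put $D=\operatorname{diag}(\omega_i)$ and $\bar m=\sum_i\omega_i$, and fix a reference point $\theta^\circ=\kappa(\vartheta^\circ)$.

- **(P)** For every $i$, we have $|\vartheta_i^\circ|\le M$ and $\min(\omega_i,L_i)\le M$. The priors satisfy $|\psi_i'(0)|\le M$, $|\psi_i^{(l)}|\le M$ for $2\le l\le5$, and $\psi_i(z)-\psi_i(0)\ge z^2/M-M$.
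- **(G1)** $\sum_{a_2,\dots,a_l}\sup|\partial_i\partial_{a_2}\cdots\partial_{a_l}G|\le M\omega_i$ for every $i$ and $1\le l\le5$.
- **(G2)** $\nabla^2G(\theta^\circ)$ is invertible, and $\|\{\nabla^2G(\theta^\circ)\}^{-1}D\|_\infty\le M$.
- **(G3)** For every $\theta$,
$$G(\theta)-G(\theta^\circ)\ge\sum_i\omega_i\bigl\{M^{-1}(\theta_i-\theta_i^\circ)^2-\varepsilon|\theta_i-\theta_i^\circ|\bigr\}.$$

Condition (P) admits normal priors on the working scale. With the probit link $\kappa=2\Phi-1$, it also admits any fixed prior density for $\theta_i$ that is positive and $C^5$ on $[-1,1]$. Parameters of bounded weight may be scanned over the whole line. For the others we bound the scan range, because the volume tilt can have slope of order $\omega_i$. The term in $\varepsilon$ in (G3) accommodates sampling noise.

**Theorem 3.2 (Uniform Localisation).** *There are positive constants $\varepsilon_0,c_*,n_0,M'$, depending only on $M$ and $\kappa$, with the following property. Suppose that (7) satisfies (P) and (G1)–(G3), with $\varepsilon\le\varepsilon_0$, $n\ge n_0$ and $\bar m\le e^{c_*n}$. Then $\ell$ has a unique global mode, $H\succ0$, $\sigma_j^2\asymp(n\omega_j)^{-1}$, and (3) attains its maximum. For every global maximiser $\hat\delta$, conditions (L1), (L2) and (T1)–(T3) hold with $M'$ in place of $M$.*

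The proof rounds a nearly stationary point to a lattice. Conditions (G1) and (G2) prevent the lattice part from consisting mainly of tiny coordinates. Condition (G3) then shows that deleting this part raises the log-posterior by at least $cn$ per displaced coordinate. This gain outweighs the $m$ possible positions of each such coordinate.

### 3.3 Locally Structured SEMs

Let the arrays in (1) depend on raw parameters $\xi\in[-1,1]^{\bar m}$. Assign each observed variable, latent variable and raw parameter to a site of $\mathbb Z^d$, with at most $M$ of them at any site. Sites might be waves or spatial locations. Equality constraints partition the raw parameters into $m$ classes, and the $\omega_i$ members of class $i$ share the value $\theta_i$.

- **(S1)** Each entry of $\nu,\alpha,\Lambda,B,\Psi,\Theta$ is $C^5$ in $\xi$, with partial derivatives of orders zero to five bounded by $M$. It depends only on raw parameters within distance $M$ of the variables indexing it. A matrix entry vanishes if its two variables are more than $M$ apart.
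- **(S2)** $\|(I-B)^{-1}\|_{\mathrm{op}}\le M$ and $\Sigma\succeq M^{-1}I$ for every $\xi$.
- **(S3)** At most $M$ classes have $\omega_i>1$. Their sizes are unrestricted.
- **(S4)** With $\mu^\circ,\Sigma^\circ$ the moments at $\theta^\circ$, every $\theta$ satisfies
$$\|\mu-\mu^\circ\|_2^2+\|\Sigma-\Sigma^\circ\|_F^2\ge M^{-1}\sum_i\omega_i(\theta_i-\theta_i^\circ)^2.$$

**Theorem 3.3 (Equivalence in Exponentially Large SEMs).** *Assume (P) and (S1)–(S4), and let the data be generated at $\theta^\circ$. There are positive constants $c,C,n_0$, depending only on $M,d,\kappa$, such that the following holds with probability at least $1-e^{-cn}$ whenever $n\ge n_0$ and $p+\bar m\le e^{cn}$. Both corrections are well defined, and for every global maximiser $\hat\delta$ of (3) and every $j$,*
$$
|\bar\vartheta_j-\vartheta_j^*-\hat\delta_j|+|\operatorname E(\vartheta_j\mid y)-\vartheta_j^*-\hat\delta_j|\le\frac{C}{n^2},\qquad d_{\mathrm{TV}}(\pi_j,q_j)\le C\Bigl(\frac1n+\sqrt{\frac{\omega_j}{n^3}}\Bigr).
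$$

Thus the profiles of all unshared parameters are simultaneously accurate to $O(n^{-1})$. For a parameter shared by $\omega_j$ sites, the error vanishes when $\omega_j=o(n^3)$. The same growth condition appears for modified profile likelihoods in stratified models (Sartori, 2003).

## 4 Accuracy and Sharpness

### 4.1 Benchmark Panel Model

Take $K$ waves with one factor and three indicators each:
$$
\eta_t=B_t\eta_{t-1}+\zeta_t,\qquad y_{tl}=\nu_{tl}+\lambda_{tl}\eta_t+\epsilon_{tl},\qquad \eta_0=0,\quad\lambda_{t1}=1.
$$
The disturbances $\zeta_t$ are independent of each other and of the residuals. Residuals are uncorrelated, except that those of the same indicator in adjacent waves have a correlation in $[-0.4,0.4]$. Let $|B_t|\le0.9$ for $t\ge2$, let the intercepts range over a fixed compact interval, and let the loadings and variances range over fixed compact subintervals of $(0,\infty)$. Each parameter is an affine function of one raw parameter, so $\bar m=13K-4$.

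With waves as sites, (S1) is immediate. Condition (S2) holds because $\|B\|_{\mathrm{op}}\le0.9$ and the residual correlation matrix is at least $0.2I$. For (S4), put $\phi_t=\operatorname{Var}(\eta_t)$ and note that
$$
\phi_t=\frac{\Sigma_{t1,t2}\Sigma_{t1,t3}}{\Sigma_{t2,t3}},\qquad \lambda_{tl}=\frac{\Sigma_{t1,tl}}{\phi_t}\ \ (l=2,3),\qquad B_t=\frac{\operatorname{Cov}(y_{t1},y_{t-1,2})}{\operatorname{Cov}(y_{t-1,1},y_{t-1,2})}.
$$
Also $\nu=\mu$ and $\operatorname{Var}(\zeta_t)=\phi_t-B_t^2\phi_{t-1}$. The residual variances and correlations follow by subtraction and division.

All the quantities involved are bounded, and all denominators are bounded away from zero. Each parameter is therefore a uniformly Lipschitz function of the moments of two adjacent waves. Squaring and summing gives (S4).

Theorem 3.3 thus applies for $K\le e^{cn}$. It still applies when loadings and intercepts are held equal across waves, which creates five shared classes.

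### 4.2 Sharpness of the Rate

**Proposition 4.1 (Gap in the Linear Model).** *Consider a full-rank normal linear model with $N$ scalar responses, $p<N$ coefficients and error variance $e^{\vartheta_1}$. Use flat priors on the coefficients and on $\vartheta_1$, and take $L_1=\infty$. Then, almost surely,*
$$
\bar\vartheta_1-\vartheta_1^*-\hat\delta_1>p^2/N^2 .
$$

First take $p$ means, each observed $n$ times, so that $N=np$ (Neyman & Scott, 1948). Scale the data so that $\vartheta_1^*=0$, and let $(x,z)$ be the centred log-variance and coefficients. Then
$$V(x,z)=\bigl(1-e^{-x}(1+\|z\|_2^2/p),\ e^{-x}z\bigr).$$
Conditions (L1) and (L2) hold with an absolute constant, and the tail conditions hold for any fixed $p$ once $n$ is large. The gap exceeds $n^{-2}$, so the rate of equivalence in (5) cannot be improved.

Next take a regression with $N=n$ and Gram matrix $nI_p$. Condition (L1) holds, and the derivatives of $\ell/n$ have operator norms bounded uniformly in $p$ on the unit Euclidean ball about the mode. Yet the gap exceeds $p^2/n^2$. Operator-norm bounds therefore cannot replace (L2), in which the sum is now at least $2p$.

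### 4.3 Sharpness of the Dimension Range

Consider $m$ independent pairs of centred, unit-variance normal responses with correlations $\frac34\tanh\vartheta_j$. Use standard normal priors, $L_j=\infty$ and $\vartheta^\circ=0$. Conditions (P) and (S1)–(S4) hold with one $M$ for all $m$. The posterior is a product, so the corrections are computed one coordinate at a time.

**Proposition 4.2 (Failure Beyond the Exponential Range).** *If $m\ge e^n$ in this model, then with probability tending to one there is a $j$ with $|\bar\vartheta_j-\vartheta_j^*-\hat\delta_j|>3/4$.*

The range in Theorem 3.3 is therefore optimal up to the constant in the exponent.

## 5 Discussion

### 5.1 Contrast With Other Dimension-Free Results

Conditions of the type (G1) and (G2) appear in Ogden (2018), who uses row sums of derivative arrays to bound the terms of a series for the log normalising constant. That error accumulates over coordinates, whereas ours does not. Laplace asymptotics that are uniform in the dimension are also established in statistical mechanics, where Sjöstrand (2000) expands correlations of lattice systems.

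The closest result on marginals is that of Cui et al. (2024). They obtain dimension-free Wasserstein bounds by Stein's method, under a locality condition that they verify for classes of strongly log-concave densities. Our results identify the location to the next order and allow posteriors that are not log-concave. Effective-dimension bounds (Katsevich & Spokoiny, 2025; Peiretti & Kasprzak, 2026) can accommodate large $m$ when the prior controls most directions. In Theorem 3.3, every direction is informed by the data.

Several tools in the proofs are standard. The total variation bound uses the density form of Stein's method (Stein et al., 2004). The count of displaced configurations follows the idea of Peierls (1936), and the decay of inverse matrices uses the argument of Combes and Thomas (1973). Sub-Gaussianity of the posterior score is also known (see, e.g., Chewi & Wibisono, 2026).

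### 5.2 Limitations

Theorem 3.3 assumes bounded natural parameters. With unbounded loadings or log-variances, the tail conditions of Theorem 3.1 must be checked separately. Condition (S1) excludes a factor connected to a growing number of variables. In particular, the panel design of Jamil and Rue (2026), where one factor predicts every wave, is not covered uniformly in the number of waves. Like (2), our results concern the continuous profile and the exact objective (3), and do not bound errors from grids, finite differences or skew-normal fitting.

## 6 Conclusion

Under summable interactions and uniform identification, the variational and profile corrections agree with each other and with the posterior mean to $O(n^{-2})$, uniformly over exponentially many parameters. Both the rate and the exponential range are sharp.

## References

Chewi, S., & Wibisono, A. (2026). *Complexity of non-log-concave sampling in Fisher information*. arXiv:2605.15859.

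Combes, J. M., & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics, 34*, 251–270.

Cui, T., Liu, S., & Tong, X. T. (2024). *Stein's method for marginals on large graphical models*. arXiv:2410.11771.

Jamil, H., & Rue, H. (2026). *Approximate Bayesian inference for structural equation models using integrated nested Laplace approximations*. arXiv:2603.25690.

Katsevich, A., & Katsevich, A. (2026). *High-dimensional Laplace asymptotics up to the concentration threshold*. arXiv:2602.23151.

Katsevich, A., & Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *The Annals of Statistics, 52*, 1384–1409.

Katsevich, A., & Spokoiny, V. (2025). *A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems*. arXiv:2509.07952.

Lindley, D. V. (1980). Approximate Bayesian methods. *Trabajos de Estadística y de Investigación Operativa, 31*, 223–245.

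Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica, 16*, 1–32.

Ogden, H. (2018). *On the error in Laplace approximations of high-dimensional integrals*. arXiv:1808.06341.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society, 32*, 477–481.

Peiretti, A., & Kasprzak, M. J. (2026). *High-dimensional skew-symmetric Laplace approximations: Sharper error bounds and a hyperbolic refinement*. arXiv:2612.12017.

Rue, H., Martino, S., & Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *Journal of the Royal Statistical Society B, 71*, 319–392.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika, 90*, 533–549.

Sjöstrand, J. (2000). Complete asymptotics for correlations of Laplace integrals in the semi-classical limit. *Mémoires de la Société Mathématique de France, 83*.

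Stein, C., Diaconis, P., Holmes, S., & Reinert, G. (2004). Use of exchangeable pairs in the analysis of simulations. In *Stein's method: Expository lectures and applications*. Institute of Mathematical Statistics.

Tang, Y., & Reid, N. (2021). *Laplace and saddlepoint approximations in high dimensions*. arXiv:2107.10885.

Tierney, L., & Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association, 81*, 82–86.

van Niekerk, J., & Rue, H. (2024). Low-rank variational Bayes correction to the Laplace method. *Journal of Machine Learning Research, 25*(62), 1–25.

## A Proof of Theorem 3.1 (Dimension-Free Equivalence of Location Corrections)

All constants here depend only on $M$. By (L1), $|\Omega_{ab}|\le M/n$, $\|k\|_\infty\le M$ and $|\Gamma_{ab}|\le M/n$. With (L2), this gives $\beta=O(n^{-1})$.

Let $\chi(x)=\min\{1,(2-\|x\|_\infty/r)_+\}$. This cutoff equals one on $Q(r)$, vanishes outside $Q(2r)$, and has $\|\nabla\chi\|_1\le1/r$ almost everywhere. For the random variable $X$ considered in each step, write $\langle F\rangle=\operatorname E\{\chi(X)F(X)\}$.

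Let $\mathcal O_l$ denote any function bounded in absolute value by $\sum|c_{a_1\dots a_l}|\,|x_{a_1}\cdots x_{a_l}|$, where $\sum|c_{a_1\dots a_l}|\le C$. Taylor's theorem and (L2) give, on $Q(1/M)$,
$$
|R_i(x)|\le\tfrac12\sum_{a,b}t_{iab}|x_ax_b|,\qquad t_{iab}\ge0,\quad \sum_{a,b}t_{iab}\le M, \tag{A1}
$$
$$
R_i(x)=\tfrac12\sum_{a,b}T_{iab}x_ax_b+\mathcal O_3=\tfrac12\sum_{a,b}T_{iab}x_ax_b+U_i(x)+\mathcal O_4. \tag{A2}
$$
Here $U_i$ is a cubic form whose absolute coefficients sum to at most $M$. Whenever $\max_a\langle X_a^4\rangle=O(n^{-2})$, Hölder's inequality gives $\langle|\mathcal O_2|\rangle=O(n^{-1})$ and $\langle|\mathcal O_4|\rangle=O(n^{-2})$.

**Step 1: The VB shift.** Take $X=\hat\delta+Z$ and $f(x)=\ell(\vartheta^*)-\ell(\vartheta^*+x)$. By (T2) and a union bound,
$$\Pr\{X\notin Q(r)\}\le2me^{-nr^2/(8M)}\le2e^{-7c_0n}.$$
Hence $\langle F\rangle=\operatorname EF(X)+O(n^{-2})$ for monomials $F$ of degree at most four.

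Square integrability allows us to differentiate the Gaussian density in (3), so stationarity reads $\operatorname E\{Z_if(X)\}=0$. Gaussian integration by parts applied to $\chi f$ then yields
$$
\langle V_i\rangle=-\operatorname E\{Z_i(1-\chi)f\}-\sum_a\Omega_{ia}\operatorname E(f\,\partial_a\chi).
$$
Both integrands vanish on $Q(r)$. Hölder's inequality with exponents $2,4,4$ bounds the right side by $Ce^{c_0n}e^{-7c_0n/4}$. Thus
$$
\hat\delta_i=-\langle R_i\rangle+O(n^{-2}). \tag{A3}
$$

By (A1), $\|\hat\delta\|_\infty\le\frac M2\|\hat\delta\|_\infty^2+C/n\le\frac1{16}\|\hat\delta\|_\infty+C/n$. Therefore $\|\hat\delta\|_\infty=O(n^{-1})$. It follows that $\langle X_aX_b\rangle=\Omega_{ab}+O(n^{-2})$, and that all third and fourth moments are $O(n^{-2})$. Substituting (A2) into (A3) gives $\hat\delta_i=\Delta_i+O(n^{-2})$.

**Step 2: The profile mean.** Take a scalar $X\sim q_j$, and write $\sigma=\sigma_j$. Integration by parts, (4) and (T1) give, for $F(s)=1,s,s^2,s^3$,
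$$
\langle\{X+R_j(Xk)+\beta\}F\rangle=\sigma^2\langle F'\rangle+O(n^{-3}). \tag{A4}
$$
For $|s|\le2r$ we have $sk\in Q(1/M)$ and $|R_j(sk)|\le M^3s^2/2\le|s|/4$. The choices $F=s$ and $F=s^3$ therefore give
$$
\tfrac34\langle X^2\rangle\le\sigma^2+|\beta|+Cn^{-3}\le Cn^{-1},\qquad \tfrac34\langle X^4\rangle\le(3\sigma^2+|\beta|)\langle X^2\rangle+Cn^{-3}\le Cn^{-2}.
$$
Now take $F=1$, $F=s^2$ and $F=s$, in that order, using (A2) and $\langle1\rangle=1+O(n^{-2})$. We obtain
$$
\langle X\rangle=O(n^{-1}),\qquad\langle X^3\rangle=O(n^{-2}),\qquad\langle X^2\rangle=\sigma^2+O(n^{-2}).
$$
A final use of $F=1$ gives
$$
\langle X\rangle=-\beta-\tfrac12\sigma^2\sum_{a,b}T_{jab}k_ak_b+O(n^{-2})=\Delta_j+O(n^{-2}).
$$
Since $\operatorname EX=\langle X\rangle+O(n^{-2})$ by (T1), this proves (5).

**Step 3: The posterior mean.** From now on, $X=\vartheta-\vartheta^*$ has the posterior law. For Lipschitz $F$ with $|F|\le1$ on $Q(2r)$, integration by parts and (T3) give
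$$
\langle(X_i+R_i)F\rangle=\sum_a\Omega_{ia}\langle\partial_aF\rangle+O(n^{-3}). \tag{A5}
$$
The error is $\sum_a\Omega_{ia}\operatorname E(F\partial_a\chi)$, so it does not involve the Lipschitz constant of $F$.

Let $m_l=\max_a\langle X_a^l\rangle$ for $l=2,4$. On $Q(2r)$, (A1) gives $|R_i|\le r\sum_{a,b}t_{iab}|x_a|$, and $rM\le1/4$. Taking $F=x_i$ and $F=x_i^3$ and applying Hölder's inequality,
$$
\tfrac34m_2\le M/n+Cn^{-3},\qquad \tfrac34m_4\le3Mm_2/n+Cn^{-3}.
$$
Hence $m_4=O(n^{-2})$. The choices $F=1$, $F=x_bx_d$ and $F=x_b$ now give successively
$$
\begin{aligned}
\langle X_a\rangle&=-\langle R_a\rangle+O(n^{-3})=O(n^{-1}),\\
\langle X_aX_bX_d\rangle&=\Omega_{ab}\langle X_d\rangle+\Omega_{ad}\langle X_b\rangle+O(n^{-2})=O(n^{-2}),\\
\langle X_aX_b\rangle&=\Omega_{ab}-\langle R_aX_b\rangle+O(n^{-3})=\Omega_{ab}+O(n^{-2}).
\end{aligned}
$$
The last line uses (A2) and the line before it. Returning to $F=1$ and using (A2) once more gives $\langle X_j\rangle=\Delta_j+O(n^{-2})$. With (T3) and Step 1, this proves the first part of (6).

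**Step 4: The marginal density.** Put $\lambda=\sigma+1/n$ and $Y=X-X_jk$. By (A5) and the Cauchy–Schwarz inequality,
$$\langle X_j^2\rangle\le\sigma^2+Cn^{-1}\langle X_j^2\rangle^{1/2}+Cn^{-3},$$
so $\langle X_j^2\rangle\le C\lambda^2$.

Let $\varphi$ be a Lipschitz function of $x_j$ with $|\varphi|\le1$, and let $F$ be a monomial. Apply (A5) to $F\varphi$ with $i=a$, and subtract $k_a$ times the same identity with $i=j$. Because $\Gamma_{aj}=0$, no derivative of $\varphi$ survives:
$$
\langle Y_aF\varphi\rangle=\sum_b\Gamma_{ab}\langle\varphi\,\partial_bF\rangle-\langle(R_a-k_aR_j)F\varphi\rangle+O(n^{-3}).
$$
Also $\langle|X_j|\rangle=O(\lambda)$ and $\langle|X_jX_bX_d|\rangle=O(\lambda/n)$. Writing $X_a=Y_a+k_aX_j$ and making the same three choices of $F$ as in Step 3, we obtain successively
$$
\langle X_a\varphi\rangle=O(\lambda),\qquad\langle X_aX_bX_d\varphi\rangle=O(\lambda/n),\qquad\langle(Y_aX_b-\Gamma_{ab})\varphi\rangle=O(\lambda/n).
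$$
Now $X_aX_b-k_ak_bX_j^2=Y_aX_b+k_aY_bX_j$. Expanding $R_j(X)$ and $R_j(X_jk)$ by (A2) therefore gives
$$\langle\{R_j(X)-R_j(X_jk)-\beta\}\varphi\rangle=O(\lambda/n).$$
Combine this with (A5) for $i=j$ and $F=\varphi$. By homogeneity, every Lipschitz $\varphi$ on $\mathcal I=[-2r,2r]$ satisfies
$$
|\langle\sigma^2\varphi'(X_j)-W(X_j)\varphi(X_j)\rangle|\le C\lambda n^{-1}\sup_{\mathcal I}|\varphi|. \tag{A6}
$$

Let $q$ be $q_j$ conditioned on $\mathcal I$. For a Borel set $\mathcal A$, define
$$
\varphi(s)=\frac1{\sigma^2q(s)}\int_{-2r}^s\{\mathbf 1_{\mathcal A}-q(\mathcal A)\}\,q=-\frac1{\sigma^2q(s)}\int_s^{2r}\{\mathbf 1_{\mathcal A}-q(\mathcal A)\}\,q.
$$
This function is Lipschitz and solves $\sigma^2\varphi'-W\varphi=\mathbf 1_{\mathcal A}-q(\mathcal A)$ almost everywhere.

On $\mathcal I$ we have $W'\ge1-2rM^3=1/2$. If $W(s)\ge0$, then $q(s+u)/q(s)\le e^{-u^2/(4\sigma^2)}$ for $u\ge0$, and the second formula gives $|\varphi(s)|\le\sqrt\pi/\sigma$. If $W(s)<0$, the first formula gives the same bound. Hence (A6) yields
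$$|\langle\mathbf 1_{\mathcal A}(X_j)-q(\mathcal A)\rangle|\le C\lambda/(n\sigma).$$
Removing the cutoff and the conditioning costs $O(n^{-2})$, by (T3) and (T1). This completes (6). ∎

## B Proof of Theorem 3.2 (Uniform Localisation)

Use coordinates $x=\vartheta-\vartheta^\circ$, and set
$$
g(x)=G\{\kappa(\vartheta^\circ+x)\}-G(\theta^\circ),\qquad P_0(x)=\frac1n\sum_i\psi_i(\vartheta_i^\circ+x_i),\qquad f=g+P_0.
$$
The posterior is proportional to $e^{-nf}$. Define
$$
\rho(w)=\sum_i\omega_i(|w_i|\wedge1),\qquad\mathcal E(w)=\sum_i\omega_i(w_i^2\wedge1).
$$
Let $\tau$ be the reciprocal of an integer, sufficiently small in terms of $M$ and $\kappa$. Take $\varepsilon_0=\tau^2$, and let $n$ be large in terms of $\tau$. Until $\tau$ is fixed in Step 1, constants depend only on $M$ and $\kappa$. The exponent $c_*$ is chosen last.

We begin with four estimates. By the chain rule, $g$ satisfies (G1) on $\mathbb R^m$ with a constant $C$. Since $\kappa$ and $\kappa'$ are bounded and Lipschitz, there is a symmetric array $t_{ia}\ge0$ with
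$$
|\partial_ig(x)-\partial_ig(x')|\le\sum_at_{ia}(|x_a-x_a'|\wedge1),\qquad\sum_at_{ia}\le C\omega_i. \tag{B1}
$$
Since $|\kappa(z+w)-\kappa(z)|\asymp|w|\wedge1$ for $|z|\le M$, condition (G3) gives
$$
g(w)\ge c\,\mathcal E(w)-C\varepsilon\rho(w). \tag{B2}
$$
It also gives $|\partial_iG(\theta^\circ)|\le\varepsilon\omega_i$. The matrix
$$A:=\nabla^2g(0)=\operatorname{diag}(\kappa')\nabla^2G(\theta^\circ)\operatorname{diag}(\kappa')+\operatorname{diag}(\kappa''\partial_iG)$$
therefore satisfies, by (G2), a Neumann series and symmetry,
$$
\|A^{-1}D\|_\infty\le C,\qquad\sum_i\omega_i|(A^{-1}z)_i|\le C\|z\|_1. \tag{B3}
$$
Finally, there is $c_2>0$ such that, for $u\in Q(1)$ and all $w$,
$$
P_0(u+w)-P_0(u)\ge n^{-1}\{c_2\|w\|_2^2-C\rho(w)\}. \tag{B4}
$$
This follows coordinatewise from (P), using the derivative bounds when $|w_i|\le1$ and the quadratic growth otherwise.

**Lemma B.1 (Rounding).** *Suppose that $|\partial_ig(x)|\le\tau^2\omega_i$ whenever $|x_i|\le1$. Obtain $w\in\tau\mathbb Z^m$ by rounding each coordinate of $x$ towards zero, and put $u=x-w\in Q(\tau)$. Then $g(x)-g(u)\ge c_1\rho(w)$, where $c_1>0$ does not depend on $\tau$.*

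*Proof.* Let $\bar x$ be $x$ clipped to $Q(1)$, and let $\mathcal B=\{i:|x_i|>1\}$. For $i\in\mathcal B$ we have $|w_i|\ge1$, so $\sum_{\mathcal B}\omega_i\le\mathcal E(w)$. With $R_g(z)=\nabla g(z)-\nabla g(0)-Az$, write $A\bar x=z^{(1)}+z^{(2)}$, where
$$
\begin{aligned}
z^{(1)}&=\mathbf 1_{\mathcal B^c}\nabla g(x)-\nabla g(0)-R_g(u),\\
z^{(2)}&=\mathbf 1_{\mathcal B}\nabla g(x)+\{\nabla g(\bar x)-\nabla g(x)\}-\{R_g(\bar x)-R_g(u)\}.
\end{aligned}
$$
Each term of $z^{(1)}_i$ is $O(\tau^2\omega_i)$. Thus $\|A^{-1}z^{(1)}\|_\infty\le C\tau^2\le\tau/2$.

The first two terms of $z^{(2)}$ have $\ell^1$ norm at most $C\sum_{\mathcal B}\omega_i$, by (G1) and (B1). For the third, $v=\bar x-u$ satisfies $|v_i|\le|w_i|\wedge1$. Using $2|v_av_b|\le v_a^2+v_b^2$,
$$
\|R_g(\bar x)-R_g(u)\|_1\le\sum_{i,a,b}\sup|\partial_i\partial_a\partial_bg|\,(\tau+|v_a|)|v_b|\le C\tau\rho(w)+C\mathcal E(w).
$$

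If $w_i\ne0$, then $|\bar x_i|\ge|w_i|\wedge1\ge\tau$, and so $|(A^{-1}z^{(2)})_i|\ge\frac12(|w_i|\wedge1)$. Summing with weights $\omega_i$ and using (B3) gives $\rho(w)\le C\tau\rho(w)+C\mathcal E(w)$. For small $\tau$, it follows that $\rho(w)\le C\mathcal E(w)$.

By (B1) and $g(0)=0$,
$$
g(u+w)-g(u)-g(w)=\int_0^1u^\top\{\nabla g(su+w)-\nabla g(su)\}\,ds\ge-C\tau\rho(w).
$$
Together with (B2), this gives $g(x)-g(u)\ge c\,\mathcal E(w)-C\tau\rho(w)\ge c_1\rho(w)$. ∎

**Lemma B.2 (Location of Minimisers).** *Let $P$ be a $C^1$ function with the following properties.*

1. *$|\partial_iP(x)|\le\tau^2\omega_i$ whenever $|x_i|\le1$.*
2. *$P(u+w)-P(u)\ge-\frac12c_1\rho(w)$ for all $u\in Q(\tau)$ and all $w$.*

*Then every global minimiser of $g+P$ lies in $Q(\tau)$.*

*Proof.* At a minimiser $x$ we have $\nabla g=-\nabla P$, so Lemma B.1 applies. Then $0\ge(g+P)(x)-(g+P)(u)\ge\frac12c_1\rho(w)$, which forces $w=0$. ∎

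**Step 1: The mode and the local conditions.** The function $f$ tends to infinity with $\|x\|$, and $P_0$ satisfies Lemma B.2. So $f$ has a global minimiser $x^*$, and all its global minimisers lie in $Q(\tau)$.

On this cube, $\|D^{-1}(\nabla^2f-A)\|_\infty\le C(\tau+1/n)$. By (B3), every average $\bar A$ of these Hessians is invertible, with $\|\bar A^{-1}D\|_\infty\le C$. Thus $\nabla f$ is injective on $Q(\tau)$, the mode is unique, $H\succ0$, and
$$
\sum_a|\Omega_{ia}|\,\omega_a\le C/n. \tag{B5}
$$
In particular $|\Omega_{aj}|\le C/(n\omega_j)$, while $\Omega_{jj}\ge1/H_{jj}\ge c/(n\omega_j)$. This proves (L1) and $\sigma_j^2\asymp(n\omega_j)^{-1}$. Since $V=n\Omega\nabla f(x^*+\cdot)$, condition (L2) follows from (B5), (G1) and (P).

The resulting constant $M'$ does not depend on $\tau$. Define $r$ and $c_0$ from $M'$, and now fix $\tau\le r/4$.

**Step 2: Condition (T2).** Maximising (3) amounts to minimising $\operatorname Ef(x+Z)$ over $x=x^*+\delta$. This function equals $g+P$, where
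$$P(x)=P_1(x)+\operatorname EP_0(x+Z),\qquad P_1(x)=\operatorname Eg(x+Z)-g(x).$$
We have $\operatorname E|Z_i|\le Cn^{-1/2}$ and $P_1(x)=\operatorname E\int_0^1Z^\top\nabla g(x+sZ)\,ds$. Estimate (B1) therefore gives
$$|\partial_iP_1|\le Cn^{-1/2}\omega_i,\qquad|P_1(u+w)-P_1(u)|\le Cn^{-1/2}\rho(w).$$
The smoothed priors $\operatorname E\psi_i(\cdot+Z_i)$ satisfy (P) with a larger constant, and hence an estimate of the form (B4). So the minimum is attained and Lemma B.2 applies. Every global maximiser of (3) thus has $\|\hat\delta\|_\infty\le2\tau\le r/2$.

Since $|g|\le2M\bar m$ and the priors grow at most quadratically, the expectation in (T2) is at most $(Cn\bar m)^2$. This proves (T2) for $c_*\le c_0/2$.

**Step 3: Condition (T1).** Choose a $C^1$ function $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-\tau,\tau]$, equals one outside $(-3\tau,3\tau)$, and has $|\zeta'|\le1/\tau$. Put
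$$P(x)=P_0(x)-\zeta(x_j)\Bigl(\frac{\tau^3\omega_j}2+\frac{c_2x_j^2}{2n}\Bigr).$$
Property 1 of Lemma B.2 holds for large $n$. For $u\in Q(\tau)$ we have $\zeta(u_j)=0$, $\zeta(u_j+w_j)\le(|w_j|\wedge1)/\tau$ and $(u_j+w_j)^2\le2\tau^2+2w_j^2$. By (B4),
$$P(u+w)-P(u)\ge-(\tau^2/2+C/n)\rho(w),$$
so property 2 holds too.

The function $g+P$ tends to infinity with $\|x\|$. Its minimum is therefore attained in $Q(\tau)$, where it equals $f$. Hence $g+P\ge f(x^*)$ everywhere.

At $x=x^*+sk$ with $|s|>r$, we have $|x_j|\ge\max(3\tau,|s|/2)$, and consequently
$$\ell(\vartheta^*+sk)-\ell(\vartheta^*)\le-n\omega_j\tau^3/2-c_2s^2/8.$$
The tilt in $\log q_j$ is $-s\beta/\sigma_j^2$, which is at most $C\omega_j|s|$. Because $\min(\omega_j,L_j)\le M$, this is at most $C\omega_j+c_2s^2/16$ on the scan range.

By (4), $h_j(s/\sigma_j)-h_j(0)\ge-C$ for $|s|\le\sigma_j^2$. The normalising integral is thus at least $c\,e^{h_j(0)}/(n\omega_j)$. The integral in (T1) is then at most $Cn\omega_j\exp\{\omega_j(C-n\tau^3/2)\}$. For large $n$ this is below $n^{-2}$, uniformly in $\omega_j\ge1$.

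**Step 4: Condition (T3).** Let $X$ have density proportional to $e^{-nf}$, and let $\mathbf e_i$ be the $i$th basis vector. Since $\partial_i^2f\le C\omega_i$,
$$f(x-s\mathbf e_i)\le f(x)-s\,\partial_if(x)+C\omega_is^2.$$
Exponentiating and integrating gives $\operatorname E\exp\{ns\,\partial_if(X)\}\le\exp(Cn\omega_is^2)$ for all real $s$. By Chernoff's bound, the set
$$\mathcal G=\{x:|\partial_if(x)|\le\tau^2\omega_i/2\text{ for all }i\}$$
has posterior probability at least $1-2me^{-cn}$.

Lemma B.1 applies at every $x\in\mathcal G$. With (B4), it gives
$$nf(x)\ge nf(x-w)+\tfrac12nc_1\rho(w)+c_2\|w\|_2^2.$$
For a fixed lattice point $w$, translation by $-w$ preserves Lebesgue measure. Therefore
$$\Pr(X\in\mathcal G,\ X\text{ rounds to }w)\le\exp\{-\tfrac12nc_1\rho(w)-c_2\|w\|_2^2\}.$$
The right side factorises over coordinates. Summing over $w\ne0$,
$$\Pr\{X\notin Q(\tau)\}\le2me^{-cn}+(1+Ce^{-nc_1\tau/2})^m-1\le e^{-c_3n}.$$
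Here $c_3>0$ can be held fixed for all sufficiently small $c_*$.

It remains to bound a moment. The oscillation of $g$ in $x_j$ is at most $2M\omega_j$. By (P), the conditional density of $X_j$ given the other coordinates is therefore at most $C\exp(2Mn\omega_j-c_2x_j^2)$. Jensen's inequality applied to $\exp(c_2X_j^2/2)$ gives $\operatorname EX_j^2\le Cn\omega_j$.

Since $Q(\tau)\subset x^*+Q(r)$, the Cauchy–Schwarz inequality bounds the expectation in (T3) by $C(n\bar m\,e^{-c_3n})^{1/2}$. This is below $n^{-2}$ for $c_*\le c_3/2$ and large $n$. ∎

## C Proof of Theorem 3.3 (Equivalence in Exponentially Large SEMs)

By Theorems 3.1 and 3.2, it suffices to verify (G1)–(G3) with high probability.

**Step 1: Decay.** Call a matrix function $X(\xi)$ *local* if, uniformly in $\xi$ and for $0\le l\le5$,
$$|\partial_{a_1}\cdots\partial_{a_l}X_{uv}|\le C\exp(-c\operatorname{diam}\{u,v,a_1,\dots,a_l\}),$$
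where indices are identified with their sites. For vectors, omit $v$. Every nonempty finite set $\mathcal F$ of sites satisfies
$$\sum_ze^{-c\operatorname{diam}(\mathcal F\cup\{z\})}\le Ce^{-c\operatorname{diam}(\mathcal F)/2}. \tag{C1}$$
Diameters are subadditive for sets that share a point. Leibniz's rule and (C1) therefore show that products of local arrays are local.

Suppose that $X$ is local and $\|X^{-1}\|_{\mathrm{op}}\le C$. Fix $v$, and let $S$ be diagonal with $S_{uu}=e^{s\operatorname{dist}(u,v)}$. For small $s>0$, the absolute row and column sums of $SXS^{-1}-X$ are $O(s)$, and hence so is its operator norm. For a fixed small $s$, it follows that $\|SX^{-1}S^{-1}\|_{\mathrm{op}}\le C$, so
$$|(X^{-1})_{uv}|\le Ce^{-s\operatorname{dist}(u,v)}.$$
Repeated use of $\partial X^{-1}=-X^{-1}(\partial X)X^{-1}$ shows that $X^{-1}$ is local. By (S1) and (S2), the arrays $\mu$, $\Sigma$ and $\Sigma^{-1}$ are all local. In particular, $\|\Sigma\|_{\mathrm{op}}\le C$.

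**Step 2: Condition (G1).** Put
$$\bar e=\frac1n\sum_s(y_s-\mu^\circ),\qquad \Xi=\frac1n\sum_s(y_s-\mu^\circ)(y_s-\mu^\circ)^\top-\Sigma^\circ.$$
Up to a constant, the average negative log-likelihood is $G=G_0+G_1$, where
$$
\begin{aligned}
G_0&=\tfrac12\log|\Sigma|+\tfrac12\operatorname{tr}(\Sigma^{-1}\Sigma^\circ)+\tfrac12(\mu-\mu^\circ)^\top\Sigma^{-1}(\mu-\mu^\circ),\\
G_1&=\tfrac12\operatorname{tr}(\Sigma^{-1}\Xi)-(\mu-\mu^\circ)^\top\Sigma^{-1}\bar e.
\end{aligned}
$$
Fix a small constant $\varepsilon_1$. By Bernstein's inequality, all entries of $\bar e$ and $\Xi$ have modulus at most $\varepsilon_1$, except with probability at most $4p^2e^{-cn\varepsilon_1^2}$. We work on this event.

Use Step 1, (C1) and $\partial\log|\Sigma|=\operatorname{tr}(\Sigma^{-1}\partial\Sigma)$. For $1\le l\le5$, the derivative of $G_0$ in $\xi_{a_1},\dots,\xi_{a_l}$ is bounded by $Ce^{-c\operatorname{diam}\{a_1,\dots,a_l\}}$. The same bound holds for $G_1$ with an extra factor $\varepsilon_1$.

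Now sum over $a_2,\dots,a_l$, and over the $\omega_i$ indices $a_1$ in class $i$. This proves (G1) for $G_0$ with constant $C$, and for $G_1$ with constant $C\varepsilon_1$.

**Step 3: Condition (G3).** The eigenvalues $\lambda_u$ of $\Sigma^{-1/2}\Sigma^\circ\Sigma^{-1/2}$ lie in $[c,C]$. By (S4),
$$
\begin{aligned}
G_0(\theta)-G_0(\theta^\circ)&=\tfrac12\sum_u(\lambda_u-1-\log\lambda_u)+\tfrac12(\mu-\mu^\circ)^\top\Sigma^{-1}(\mu-\mu^\circ)\\
&\ge c\bigl(\|\Sigma-\Sigma^\circ\|_F^2+\|\mu-\mu^\circ\|_2^2\bigr)\ge c\sum_i\omega_i(\theta_i-\theta_i^\circ)^2.
\end{aligned}
$$
Since $|\partial_iG_1|\le C\varepsilon_1\omega_i$, condition (G3) holds with $\varepsilon=C\varepsilon_1$. The display also shows that $J:=\nabla^2G_0(\theta^\circ)\succeq cD$.

**Step 4: Condition (G2).** Let block 1 contain the unshared parameters and block 2 the shared ones. The matrix $\tilde J=D^{-1}J$ has $\|\tilde J\|_\infty\le C$. Its block $\tilde J_{11}=J_{11}\succeq cI$ has exponentially decaying entries, so Step 1 gives $\|\tilde J_{11}^{-1}\|_\infty\le C$.

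The Schur complement
$$\tilde J_{22}-\tilde J_{21}\tilde J_{11}^{-1}\tilde J_{12}=D_{22}^{-1}(J_{22}-J_{21}J_{11}^{-1}J_{12})$$
has bounded entries, and its order is at most $M$ by (S3). Its eigenvalues are real and at least $c$, because $J\succeq cD$. By Cramer's rule its inverse is bounded, and block inversion gives $\|J^{-1}D\|_\infty\le C$.

Finally, $\|D^{-1}\nabla^2G_1\|_\infty\le C\varepsilon_1$. So (G2) holds with one constant for all small $\varepsilon_1$. Choose $\varepsilon_1$ such that $C\varepsilon_1\le\varepsilon_0$, and then take the exponent $c$ in the theorem small enough. ∎

## D Proof of Proposition 4.1 (Gap in the Linear Model)

A translation of $\vartheta_1$ and an affine change of the coefficients leave the gap unchanged. They bring the log-posterior to the form
$$\ell(x,z)=-\tfrac N2(x+e^{-x})-\tfrac12e^{-x}\|z\|_2^2,$$
with mode zero and $\Omega=\operatorname{diag}(2/N,I_p)$. The objective (3) is
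$$-\tfrac N2\delta_1-\tfrac12e^{-\delta_1+1/N}(N+p+\|\delta_z\|_2^2),$$
so $\hat\delta_1=1/N+\log(1+p/N)$.

The volume tilt is $px/2$. Under the profile, $e^{-x}$ therefore has a gamma distribution with shape $(N-p)/2$ and rate $N/2$. The digamma function at $a>0$ is less than $\log a-1/(2a)$, so
$$\bar\vartheta_1-\vartheta_1^*>-\log(1-p/N)+1/(N-p).$$
The gap thus exceeds $-\log(1-p^2/N^2)>p^2/N^2$. ∎

## E Proof of Proposition 4.2 (Failure Beyond the Exponential Range)

For one pair, let $U_\pm=(2n)^{-1}\sum_s(y_{s1}\pm y_{s2})^2$ and $\varrho=\frac34\tanh\vartheta$. Up to a constant, its negative log-posterior is
$$\frac n2\sum_\pm\Bigl\{\log(1\pm\varrho)+\frac{U_\pm}{1\pm\varrho}\Bigr\}+\frac{\vartheta^2}2.$$
The variables $nU_\pm$ are independent $\chi_n^2$. By Stirling's formula, both $U_+$ and $U_-$ lie within $n^{-2}$ of $3/8$ with probability
$$\exp\{-n(\log\tfrac83-\tfrac58)+O(\log n)\}\ge e^{-n/2}$$
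for large $n$. Since $m\ge e^n$, some pair $j$ has this property with probability tending to one.

For that pair, the negative log-posterior is $nF(\vartheta)+\vartheta^2/2+O(n^{-1})$, uniformly in $\vartheta$ and together with two derivatives. Here
$$F=\tfrac12\log(1-\varrho^2)+\frac3{8(1-\varrho^2)}.$$
The function $F$ is even and Lipschitz. Its only global minima are at $\pm\vartheta^\dagger$, where $\vartheta^\dagger=\operatorname{artanh}(2/3)>0.8$. They are nondegenerate, and the limit of $F$ at infinity is strictly larger than its minimum.

It follows that $|\vartheta_j^*|\to\vartheta^\dagger$ and $\sigma_j^2=O(n^{-1})$. Then $\operatorname EF(\cdot+Z_j)\to F$ uniformly, and so $|\vartheta_j^*+\hat\delta_j|\to\vartheta^\dagger$.

For a product posterior the scan follows the coordinate axis and $\gamma_j'=0$, so the profile is the exact marginal. On the scale of $\vartheta_j$, its density is $1+O(n^{-1})$ times the even density proportional to $e^{-nF-\vartheta^2/2}$. The latter has a bounded first absolute moment. Hence $\bar\vartheta_j\to0$, and the absolute gap tends to $\vartheta^\dagger>3/4$. ∎
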